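# Relative Accuracy of the Covariance Approximation for General Tracking Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guo and Ljung approximate the error covariance of the LMS, RLS and Kalman filter (KF) tracking algorithms by a deterministic recursion. They announce that its relative error vanishes with the gain $\mu$, uniformly in time, but their theorem bounds an absolute error. We show that the relative statement is false under their assumptions, and we determine the mixing rates $\phi(m)$ that guarantee it. We assume bounded regressors, nondegenerate noise, small drift and a fixed nonzero initial error.

For RLS the statement always holds. For LMS and KF with constant regressor covariance, the answer depends on an eigenvalue ratio $\kappa\ge1$ selected by the initial error. The necessary and sufficient rate is $\phi(m)=o(m^{-(1-1/\kappa)/2})$ if $\kappa>1$, and $\phi(m)=o(1/\log m)$ if $\kappa=1$. For $\kappa>2$, even independent regressors can give a relative error of order $\mu^{1/\kappa}$, and this order is sharp. If mixing is required of the whole future of the regressors instead of a single future regressor, the statement holds for all three algorithms at every mixing rate.

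## I. Introduction

Consider the problem of tracking $\theta_k\in\mathbb R^d$ in the model
$$y_k=\varphi_k^\tau\theta_k+v_k,\qquad \theta_{k+1}=\theta_k+\gamma w_{k+1},\qquad k\ge0. \tag{1}$$
An algorithm with gain $\mu$ produces an error $\tilde\theta_k=\theta_k-\hat\theta_k$, whose size is described by $\Pi_k^0=E[\tilde\theta_k\tilde\theta_k^\tau]$. In design work this matrix is replaced by the solution $\Pi_k$ of a linear deterministic recursion.

Guo and Ljung [1] analyzed this replacement for LMS, RLS and KF together. They summarize their analysis [1, eq. (10)] by
$$\|\Pi_k^0-\Pi_k\|\le\sigma(\mu)\|\Pi_k\|\quad\text{for all }k,\qquad \sigma(\mu)\to0\text{ as }\mu\to0. \tag{2}$$
The estimate proved in their Theorem 3.1 is
$$\|\Pi_k^0-\Pi_k\|\le c\,\sigma(\mu)\left[\mu+\gamma^2/\mu+(1-\alpha\mu)^k\right]. \tag{3}$$
We do not dispute (3). During the transient, however, its bracket can be much larger than $\|\Pi_k\|$. This paper determines how far (3) can be improved toward (2).

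*Example 1.1—Two Modes:* Run LMS with $\varphi_k=(\xi_{k,1},\sqrt\kappa\,\xi_{k,2})^\tau$, where $\kappa>1$ and the $\xi_{k,j}$ are independent fair signs. Let $v_k$ be independent standard Gaussian noise, and take $\gamma=0$, $\tilde\theta_0=(0,1)^\tau$. The diagonal entries $p_k,q_k$ of $\Pi^0_k$ satisfy
$$p_{k+1}=(1-\mu)^2p_k+\kappa\mu^2q_k+\mu^2,\qquad q_{k+1}=(1-\kappa\mu)^2q_k+\kappa\mu^2p_k+\kappa\mu^2 .$$
The recursion for $\Pi_k$ omits the two coupling terms. Since $q_k\ge(1-\kappa\mu)^{2k}$, it underestimates $p_k$ by at least $c\mu(1-\mu)^{2k}$ for $k\ge1/\mu$.

When $(1-\kappa\mu)^{2k}$ has fallen to $\mu$, we have $\|\Pi_k\|=O(\mu)$ and $(1-\mu)^{2k}\asymp\mu^{1/\kappa}$. The relative error is then at least $c\mu^{1/\kappa}$, although [1] gives (3) with $\sigma(\mu)=\sqrt\mu$. □

In this example, fluctuations of the regressors move a little of the initial error into a slow mode, where it outlives the predicted transient. We shall see that dependence among the regressors can make this part dominant. Under the assumptions of [1], the true mean square error can exceed the predicted one by a factor $\mu^{-1+\varepsilon}$, for any $\varepsilon>0$.

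The coupling of modes in Example 1.1 is familiar from the exact theory for independent Gaussian data [2]. After [1], the LMS analysis was extended to wider signal classes in [3], higher order expansions were developed in [4], and the transient was studied for Markov data in [5]. The discrepancy between ensemble averages and mean square theory studied in [6] is a different effect. Recent work on constant gain stochastic approximation gives Gaussian approximations of the steady state under Markov noise [7]. We know of no earlier counterexample to (2) with nondegenerate noise, and of no characterization of when (2) holds.

Section II describes the algorithms and Section III states the results. Section IV gives a general comparison theorem. Section V applies it to prove the upper bounds, and Section VI constructs the matching examples.

## II. The Family of Algorithms

Write $H_k=\varphi_k\varphi_k^\tau$, $S_k=EH_k$ and $\Xi_k=H_k-S_k$. The algorithms have the form
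$$\hat\theta_{k+1}=\hat\theta_k+\mu G_k\varphi_k(y_k-\varphi_k^\tau\hat\theta_k).$$
Each gain matrix $G_k$ has a deterministic counterpart $R_k$.

*Case 1—LMS:* $G_k=R_k=I$.

*Case 2—RLS:*
$$G_k=P_k,\quad P_k^{-1}=(1-\mu)P_{k-1}^{-1}+\mu H_k,\quad R_k=R_{k-1}-\mu R_{k-1}S_kR_{k-1}+\mu R_{k-1}.$$

*Case 3—KF:*
$$G_k=(P_{k-1}^{-1}+\mu H_k)^{-1},\quad P_k=G_k+\mu Q,\quad R_k=R_{k-1}-\mu R_{k-1}S_kR_{k-1}+\mu Q.$$

The matrices $Q>0$ and $R_{-1}=P_{-1}>0$ are fixed. The scalar KF parameter $R$ of [1] has been absorbed into $P_k$ and $Q$.

The initial error is a fixed deterministic vector $\tilde\theta_0=x\ne0$, and
$$\tilde\theta_{k+1}=(I-\mu G_kH_k)\tilde\theta_k+m_k,\qquad m_k=-\mu G_k\varphi_kv_k+\gamma w_{k+1}. \tag{4}$$
The approximation of [1] is given by $\Pi_0=xx^\tau$ and
$$\Pi_{k+1}=(I-\mu R_kS_k)\Pi_k(I-\mu R_kS_k)^\tau+\mu^2R_v(k)R_kS_kR_k+\gamma^2Q_w(k+1), \tag{5}$$
where $R_v(k)=Ev_k^2$ and $Q_w(k)=Ew_kw_k^\tau$. We study
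$$\Delta(\mu,\gamma)=\sup_{k\ge0}\frac{\|\Pi_k^0-\Pi_k\|}{\|\Pi_k\|}.$$

All upper bounds on $\Delta$ will be uniform in $0\le\gamma\le\sqrt\mu$. We say that *(2) holds* if $\Delta\to0$ uniformly in this range as $\mu\to0$. All lower bounds will hold for every $0\le\gamma\le\mu$. The law of $\{\varphi_k,v_k,w_k\}$ never depends on $\mu$ or $\gamma$.

## III. The Main Results

### A. The Assumptions

Let $\mathcal F_k=\sigma\{\varphi_i,v_{i-1},w_i:i\le k\}$, with $\mathcal F_{-1}$ trivial. Let $\phi(m)$, $m\ge1$, be nonincreasing with limit zero. The first three conditions are those of [1].

**P1.** For some $h\ge1$ and $c>0$, $\sum_{i=k+1}^{k+h}S_i\ge cI$ for all $k$.

**P2.** The regressors are uniformly bounded. For all $k$ and $m$,
$$|P(\mathsf A|\mathsf B)-P(\mathsf A)|\le\phi(m),\qquad \mathsf A\in\sigma\{\varphi_{k+m}\},\quad \mathsf B\in\mathcal F_k,\quad P(\mathsf B)>0 .$$

**P3.** Given $\mathcal F_k$, the variables $v_k$, $w_{k+1}$ and $v_kw_{k+1}$ have mean zero, and $E[v_k^2|\mathcal F_k]=R_v(k)$. For some $p_0>2$, both $E[|v_k|^{p_0}|\mathcal F_k]$ and $E\|w_k\|^{p_0}$ are uniformly bounded.

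**P4.** $\inf_kR_v(k)>0$ and $\inf_k\operatorname{tr}Q_w(k)>0$.

Condition P4 excludes a trivial failure of (2). Without noise, $\Pi_k^0$ and $\Pi_k$ generally tend to zero at slightly different exponential rates.

Condition P2 concerns one future regressor at a time. We write **P2⁺** for the same condition with $\mathsf A\in\sigma\{\varphi_i:i\ge k+m\}$, as in the usual definition of $\phi$-mixing.

Call a model *regular* if its regressors are bounded, strictly stationary, centered and serially uncorrelated, and $v,w$ are standard Gaussian white noises independent of each other and of the regressors. All our counterexamples are regular.

### B. The Results

The first theorem allows $S_k$ to vary with time.

**Theorem 3.1.** Assume P1–P4.

1. For RLS, (2) holds.
2. For LMS and KF, suppose that P2⁺ holds, or that
$$\phi(m)=O(m^{-\beta})\quad\text{for every }\beta<1/2. \tag{6}$$
Then $\Delta=O(\mu^\varepsilon)$ for some $\varepsilon>0$.
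3. For LMS and KF with $d\ge2$, if $\phi$ violates (6), then (2) fails for some $x$ and some regular model satisfying P1–P4 with this $\phi$.

Now let $S_k\equiv S>0$. For LMS put $A=S$ and $u_0=x$. For KF, let $\tilde R>0$ solve $\tilde RS\tilde R=Q$, and put
$$A=\tilde R^{1/2}S\tilde R^{1/2},\qquad u_0=\tilde R^{1/2}(\tilde R+P_{-1})^{-1}x .$$
Let $\lambda_1$ be the smallest eigenvalue of $A$. Let $\lambda$ be the smallest eigenvalue whose eigenspace is not orthogonal to $u_0$. Define
$$\kappa=\lambda/\lambda_1,\qquad b=\tfrac12(1-1/\kappa).$$

**Theorem 3.2 (exact threshold).** Fix LMS or KF, together with $S$, $x$ and $\phi$. Then (2) holds for every model satisfying P1–P4 with $S_k\equiv S$ if and only if
$$\begin{cases}m^{b}\phi(m)\to0,&\text{when }\kappa>1,\\ \phi(m)\log m\to0,&\text{when }\kappa=1.\end{cases}$$
Otherwise (2) fails for a regular model in this class.

**Theorem 3.3 (exact order).** Fix LMS or KF, $S$ and $x$, with $\kappa>1$. Consider models satisfying P1–P4 with $S_k\equiv S$.

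1. Let $0<\beta<\min\{1/2,\,1-1/\kappa\}$. If $\phi(m)=O(m^{-\beta})$, then
$$\Delta=O\big(\mu^{2\beta-1+1/\kappa}\big).$$
Some regular model with this mixing rate has $\Delta\ge c\mu^{2\beta-1+1/\kappa}$ for all small $\mu$.
2. Let $\kappa>2$. If $\sum_m\phi(m)/\sqrt m<\infty$, then $\Delta=O(\mu^{1/\kappa})$. Some regular model with i.i.d. regressors has $\Delta\ge c\mu^{1/\kappa}$ for all small $\mu$.
3. Let $\kappa>2$. Under P2⁺, at any mixing rate, $\Delta=O(\mu^{1/\kappa-\varepsilon})$ for every $\varepsilon>0$.

### C. Discussion

The bound (3) has the same form for the three algorithms, but relative accuracy separates them. For LMS, the largest possible $\kappa$ is the condition number of $S$. For KF, the eigenvalues of $A$ are the square roots of those of $QS$, since $(\tilde RS)^2=QS$. For RLS there is no obstruction.

Under P1–P4, $\Pi_k^0$ is bounded and $\|\Pi_k\|\ge c\mu$, so $\Delta=O(1/\mu)$. Theorem 3.3 with small $\beta$ and large $\kappa$ shows that the exponent in this trivial bound cannot be improved under those assumptions alone.

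The failure also cannot be repaired by another formula using the same data. For $\beta<b$, the two examples in Theorem 3.3 have the same noise law, the same marginal law of $\varphi_k$ and the same regressor autocovariance. Yet the ratio of their mean square errors, at a suitable time, tends to infinity.

## IV. A General Theorem

### A. Notation and Known Facts

Put
$$n=\lceil1/\mu\rceil,\qquad \ell=\log(1/\mu),\qquad t=\mu k,\qquad \eta=\mu+\gamma^2/\mu .$$
A *block* is an integer interval $[a,a')$ of length at most $n$. Longer intervals are cut into consecutive blocks, all but the last of length $n$.

We write $\|X\|_p=(E\|X\|^p)^{1/p}$. Positive constants $c,C$ may depend on the model, on $x$ and on $p$, but not on $\mu$, $\gamma$ or time. Estimates are asserted for sufficiently small $\mu$.

Let $\Phi(k,i)$ and $\Psi(k,i)$ be the transition matrices from time $i$ to time $k$ generated by $I-\mu G_jH_j$ and $I-\mu R_jS_j$. For RLS and KF, define $\bar P_k,\bar G_k$ by replacing $H_k$ with $S_k$ in the recursions for $P_k,G_k$. Let $\bar\Psi$ be generated by $I-\mu\bar G_jS_j$.

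We use the following stability results from [1, Theorems 5.1–5.3, eqs. (43) and (51), Proposition 4.1, Lemmas 5.1 and 5.2, Appendix B]. Under P1 and P2, for each $p<\infty$ there is $\alpha>0$ such that
$$\begin{gathered}\|\Phi(k,i)\|_p+\|\Psi(k,i)\|+\|\bar\Psi(k,i)\|\le Ce^{-\alpha\mu(k-i)},\\ \|P_k\|_p+\|R_k\|+\|R_k^{-1}\|\le C,\qquad \|\bar P_k-R_k\|\le C\mu .\end{gathered} \tag{7}$$

Two algebraic identities will be needed. For RLS, $I-\mu G_kH_k=(1-\mu)P_kP_{k-1}^{-1}$, so
$$\Phi(k,i)=(1-\mu)^{k-i}P_{k-1}P_{i-1}^{-1}. \tag{8}$$
For KF, put $T_k=I+P_{k-1}$ and $B_k=I-T_k^{-1}$, so that $0\le B_k\le I$. We have $(I-\mu G_kH_k)^{-1}=I+\mu P_{k-1}H_k$ and $(I+\mu P_{k-1}H_k)G_k=P_{k-1}$. Therefore
$$T_k^{-1}(I-\mu G_kH_k)^{-1}T_{k+1}=I+\mu W_k,\qquad W_k=(I-B_k)Q+B_kH_k(I+\mu Q). \tag{9}$$
The matrix $W_k$ is bounded by a constant even when $P_{k-1}$ is large.

Let $\bar m_k=-\mu R_k\varphi_kv_k+\gamma w_{k+1}$, and define
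$$z_k=\Phi(k,0)x,\quad N_k=\sum_{i<k}\Phi(k,i+1)m_i,\quad \bar z_k=\Psi(k,0)x,\quad \bar N_k=\sum_{i<k}\Psi(k,i+1)\bar m_i .$$
Then $\tilde\theta_k=z_k+N_k$. By P3, $\bar\theta_k=\bar z_k+\bar N_k$ satisfies $E\bar\theta_k\bar\theta_k^\tau=\Pi_k$. Under P1–P4,
$$\|\Pi_k\|\asymp\nu_k^2,\qquad \nu_k=\|\bar z_k\|+\sqrt\eta. \tag{10}$$

To see this, note that $\operatorname{tr}\Pi_k=\|\bar z_k\|^2+\|\bar N_k\|_2^2$, and that $\|\bar N_k\|_2^2\le C\eta$ by (7). The least singular value of $\Psi(k,i)$ is at least $e^{-C\mu(k-i)}$. If $k\ge n$, the last $n$ orthogonal terms of $\bar N_k$ therefore contribute at least $c\eta$, by P1, P4 and (7). If $k<n$, then $\|\bar z_k\|\ge c$ and $\eta\le2$.

By (10) and the Schwarz inequality,
$$\frac{\|\Pi_k^0-\Pi_k\|}{\|\Pi_k\|}\le C(r_k+r_k^2),\qquad r_k=\frac{\|\tilde\theta_k-\bar\theta_k\|_2}{\nu_k}. \tag{11}$$

### B. Averaging of the Regressors

Call $\rho=\rho(\mu)$ an *averaging rate* if $\rho\ge\sqrt\mu$, $\rho\to0$, and on every block
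$$\Big\|\mu\sum_{i=a}^{a'-1}\Xi_i\Big\|_p\le C\sqrt p\,\rho\qquad\text{for all }p\ge1 .$$
Say that the regressors have *exponent* $\beta\in(0,1/2]$ if every sum of $l$ consecutive $\Xi_i$ has $L_p$ norm at most $C\sqrt p\,l^{1-\beta}$. In both definitions $C$ is independent of $p$. Exponent $\beta$ gives the averaging rate $\mu^\beta$.

**Lemma 4.1.** Under P2,
$$\rho_\phi(\mu)=\sqrt\mu\Big(1+\sum_{m\le n}\frac{\phi(m)}{\sqrt m}\Big)$$
is an averaging rate. If $\phi(m)=O(m^{-\beta})$ with $0<\beta<1/2$, the regressors have exponent $\beta$. If $\sum\phi(m)/\sqrt m<\infty$, they have exponent $1/2$. Under P2⁺ they have every exponent $\beta<1/2$.

The proof is in Appendix A.

Call a random sequence $X_i$ *slow of size $M$* on a block if, for each fixed $p$, we have $\|X_i\|_p\le CM$ and $\|X_{i+1}-X_i\|_p\le C\mu M$ there. Products of slow sequences are slow, and their sizes multiply.

**Lemma 4.2.** Let $X_i,X_i'$ be slow of sizes $M,M'$ on $[a,a')$, and put $Z_i=\mu\sum_{j=a}^i\Xi_j$. Then
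$$\Big\|\mu\sum_{i=a}^{a'-1}X_i\Xi_iX_i'\Big\|_p\le CMM'\max_i\|Z_i\|_{3p}.$$
The same holds with any matrix sequence in place of $\Xi_i$.

*Proof:* The sum equals
$$X_{a'-1}Z_{a'-1}X'_{a'-1}+\sum_{i=a}^{a'-2}\big(X_iZ_iX_i'-X_{i+1}Z_iX'_{i+1}\big). \tag{12}$$
Apply Hölder's inequality and $\mu n\le2$. □

### C. The General Theorem

**Theorem 4.1.** Assume P1–P3, and let $\rho$ be an averaging rate. For each of the three algorithms and each $p<\infty$, there is $\alpha>0$, independent of the choice of $\rho$, such that
$$\|G_k-R_k\|_p\le C\rho,\qquad \|\Phi(k,i)-\Psi(k,i)\|_p\le C\rho e^{-\alpha\mu(k-i)},\qquad \|N_k-\bar N_k\|_2\le C\rho\sqrt\eta .$$

The proof is in Appendix A. The theorem gives
$$r_k\le C\rho+\frac{\|z_k-\bar z_k\|_2}{\nu_k},\qquad \|z_k-\bar z_k\|_2\le C\rho e^{-\alpha t}. \tag{13}$$

Fix $K\ge1/(2\alpha)$, with also $K\ge1/\lambda_1$ when $\lambda_1$ is defined. Since $\nu_k\ge\sqrt\mu$,
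$$r_k\le C\rho\qquad\text{for }t\ge K\ell. \tag{14}$$
It remains to study the interval $t\le K\ell$, which we call *the transient*.

## V. Analysis of the Basic Algorithms

### A. RLS

*Proof of Theorem 3.1, part 1:* By (7) and the recursion for $R_k$,
$$R_k^{-1}=(1-\mu)R_{k-1}^{-1}+\mu S_k+O(\mu^2).$$
Hence $R_k^{-1}\bar z_{k+1}=[(1-\mu)I+O(\mu^2)]R_{k-1}^{-1}\bar z_k$. In the transient this gives
$$\bar z_k=(1-\mu)^kR_{k-1}\big[P_{-1}^{-1}x+O(\mu\ell)\big].$$
In particular, $\|\bar z_k\|\ge c(1-\mu)^k$. Comparison with (8), using Theorem 4.1, gives $\|z_k-\bar z_k\|_2\le C\rho_\phi(1-\mu)^k$. Now (11), (13) and (14) yield $\Delta\le C\rho_\phi\to0$. □

### B. LMS and KF with Time-Varying Covariance

*Proof of Theorem 3.1, part 2:* Choose $\alpha'>\alpha$ with $\|\bar z_k\|\ge ce^{-\alpha't}$, and put $b'=(1-\alpha/\alpha')/2<1/2$. A sum dominates any weighted geometric mean of its terms, so $\nu_k\ge ce^{-\alpha t}\mu^{b'}$. By (13), $r_k\le C\rho\mu^{-b'}$.

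Under either hypothesis, Lemma 4.1 permits $\rho=\mu^\beta$ with $b'<\beta<1/2$. The result follows from (11). □

### C. A Common Form for LMS and KF

From now on $S_k\equiv S$. For KF, change coordinates by
$$\varphi\mapsto\tilde R^{1/2}\varphi,\qquad \theta\mapsto\tilde R^{-1/2}\theta,\qquad P\mapsto\tilde R^{-1/2}P\tilde R^{-1/2}.$$
This changes $\Delta$ by at most a constant factor and makes $S=Q=A$. Put $\bar T_k=I+R_{k-1}$ and $\omega=1/2$. For LMS, put $T_k=\bar T_k=B_k=I$ and $\omega=1$.

In both cases define
$$D=I-\mu A,\qquad u_k=T_k^{-1}z_k,\qquad \tilde u_k=\bar T_k^{-1}\bar z_k,\qquad \bar u_k=D^ku_0 .$$
All three sequences start at the vector $u_0$ of Section III. The matrices $\bar T_k$ and $\bar T_k^{-1}$ are bounded, and $\|T_k-\bar T_k\|_p\le C\rho$ by Theorem 4.1.

For KF, the use of $(I+P)^{-1}$ comes from the classical linearization of a Riccati equation about a known solution [8]. Here it also makes the random coefficients bounded.

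**Lemma 5.1.** With remainders bounded by deterministic multiples of $\mu^2$,
$$u_{k+1}=[D-\mu B_k\Xi_k+O(\mu^2)]u_k,\qquad \tilde u_{k+1}=[D+O(\mu^2)]\tilde u_k. \tag{15}$$
For KF we also have
$$B_{k+1}-\tfrac12I=D(B_k-\tfrac12I)D-\mu B_k\Xi_kB_k+O(\mu^2). \tag{16}$$
For both algorithms, $\|B_{k+1}-B_k\|\le C\mu$ and
$$\|B_k-\bar B_k\|_p\le C\rho,\qquad\text{where }\bar B_k=\omega I+D^k(B_0-\omega I)D^k. \tag{17}$$

*Proof:* The LMS case is immediate. For KF, (9) gives $u_{k+1}=(I+\mu W_k)^{-1}u_k$ with $W_k=A+B_k\Xi_k+O(\mu)$. The recursion for $R_k$ gives $\bar T_{k+1}D=(I-\mu R_kA)\bar T_k+O(\mu^2)$. These prove (15).

Identity (9) also gives
$$I-B_{k+1}=(I+\mu W_k)^{-1}(I-B_k+\mu B_kH_k).$$
Expanding,
$$B_{k+1}=B_k+\mu(A-AB_k-B_kA-B_k\Xi_kB_k)+O(\mu^2),$$
which is (16). To obtain (17), iterate (16), apply Lemma 4.2 on each block, and sum the geometric series. □

Let $U(k,i)$ be the transition matrix of the first recursion in (15). Put $\chi(t)=e^{-\lambda_1t}$ if $\kappa>1$, and $\chi(t)=(1+t)e^{-\lambda_1t}$ if $\kappa=1$.

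**Lemma 5.2.** Suppose that $\rho\ell$ is bounded. In the transient,
$$\|U(k,i)\|_p+\|\Psi(k,i)\|\le Ce^{-\lambda_1\mu(k-i)}, \tag{18}$$
$$\|u_k-\bar u_k\|_p\le C\rho\chi(t),\qquad \|\tilde u_k-\bar u_k\|\le C\mu\chi(t), \tag{19}$$
$$\nu_k\asymp e^{-\lambda t}+\sqrt\eta\ \ge\ e^{-\lambda_1t}\eta^{b}. \tag{20}$$

*Proof:* On a block,
$$U(a',a)-D^{a'-a}=-\mu\sum_{i=a}^{a'-1}U(a',i+1)[B_i\Xi_i+O(\mu)]D^{i-a}.$$
The factors surrounding $\Xi_i$ are bounded and have increments $O(\mu)$ on every sample path. By (12), the norm of the difference is at most $CV$, where
$$V=\mu+\|Z_{a'-1}\|+\mu\sum_i\|Z_i\|.$$
Multiplying over blocks gives
$$\|U(k,i)\|\le e^{-\lambda_1\mu(k-i)}\exp\Big(C\sum_{\rm blocks}V\Big).$$

There are $O(\ell)$ blocks. Hence $\|\sum V\|_{p'}\le C\sqrt{p'}\rho\ell\le C\sqrt{p'}$ for all $p'\ge1$, with $C$ independent of $p'$. Every fixed exponential moment of $\sum V$ is therefore bounded. This proves (18) for $U$. For $\Psi$, it follows from the second recursion in (15), since $\mu^2k\to0$ in the transient.

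Next,
$$u_k-\bar u_k=-\mu\sum_{i<k}U(k,i+1)[B_i\Xi_i+O(\mu)]\bar u_i .$$
By Lemma 4.2, the block starting at $a$ contributes at most $C\rho e^{-\lambda_1(t-\mu a)-\lambda\mu a}$ in $L_p$. Summation gives the first bound in (19). The same calculation for $\tilde u_k$ has only the $O(\mu)$ term and gives the second.

Finally, $\|\bar u_k\|\asymp e^{-\lambda t}$ in the transient, and $\mu\chi(t)=o(\sqrt\eta)$. This proves the equivalence in (20). The inequality there follows by taking a geometric mean with weights $1/\kappa$ and $1-1/\kappa$. □

*Proof of sufficiency in Theorem 3.2:* The hypotheses give $\rho_\phi=o(\mu^b)$ if $\kappa>1$, and $\rho_\phi=o(1/\ell)$ if $\kappa=1$. Thus Lemma 5.2 applies. From
$$z_k-\bar z_k=(T_k-\bar T_k)u_k+\bar T_k(u_k-\tilde u_k) \tag{21}$$
we get $\|z_k-\bar z_k\|_2\le C\rho_\phi\chi(t)$ in the transient.

By (13), (14) and (20), $\sup_kr_k$ is at most $C\rho_\phi\mu^{-b}$ if $\kappa>1$, and at most $C\rho_\phi\ell$ if $\kappa=1$. Both bounds tend to zero. □

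### D. The Leading Term of the Error

To first order, the error moved between modes is
$$Y_k=-\mu\sum_{i<k}D^{k-1-i}\bar B_i\Xi_i\bar u_i. \tag{22}$$

**Lemma 5.3.** Let $\kappa\ge1$, and let the regressors have exponent $\beta'<1/2$. In the transient,
$$\|u_k-\bar u_k-Y_k\|_2\le C\mu^{2\beta'}\ell^2e^{-\lambda_1t}.$$

The proof is in Appendix B.

**Proposition 5.1.** Assume P1–P4 and $\kappa>1$. Let the regressors have exponent $\beta\le1/2$ with $\beta<2b$, and put $\Lambda=\mu^{\beta-b}$. Then $\Delta=O(\Lambda^2)$. If the noises are independent of the regressors, then, uniformly in the transient,
$$\Pi_k^0-\Pi_k=\bar T_kE[Y_kY_k^\tau]\bar T_k+o(\Lambda^2)\nu_k^2. \tag{23}$$

*Proof:* Take $\rho=\mu^\beta$. Since $\beta<2b$, we have $\rho\ell=o(\Lambda^2)$. By (14), only the transient needs attention.

By Lemma 4.2, the part of $Y_k$ from a block $[a,a')$ has $L_2$ norm at most
$$C\rho e^{-\lambda_1(t-\mu a)-\lambda\mu a}. \tag{24}$$
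Hence $\|Y_k\|_2\le C\rho e^{-\lambda_1t}\le C\Lambda\nu_k$.

Take $\beta'=\beta$ if $\beta<1/2$, and $\beta'=1/2-b/4$ otherwise. Then $\Lambda'=\mu^{2\beta'-b}\ell^2$ is both $o(\Lambda)$ and $o(\Lambda^2)$. Theorem 4.1, (19)–(21) and Lemma 5.3 give
$$\tilde\theta_k=\bar\theta_k+\bar T_kY_k+\vartheta_k,\qquad \|\vartheta_k\|_2\le C(\rho+\Lambda')\nu_k .$$
The terms of $E\tilde\theta_k\tilde\theta_k^\tau$ that contain $\vartheta_k$ are bounded by
$$C(\rho+\Lambda')(1+\Lambda+\Lambda')\nu_k^2=o(\Lambda^2)\nu_k^2 .$$

Since $EY_k=0$, the only remaining cross terms are $\bar T_kE[Y_k\bar N_k^\tau]$ and its transpose. They vanish if the noises are independent of the regressors, which proves (23).

In general, the part of $Y_k$ from $[a,a')$ is $\mathcal F_{a'}$-measurable, and $E[\bar N_k|\mathcal F_{a'}]=\Psi(k,a')\bar N_{a'}$. So (18) and (24) give
$$\|E[Y_k\bar N_k^\tau]\|\le C\rho\sqrt\eta\sum_{\rm blocks}e^{-2\lambda_1(t-\mu a)-\lambda\mu a}.$$
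If $\kappa\le2$, this is at most $C\rho\ell\sqrt\eta\,e^{-\lambda t}\le C\rho\ell\nu_k^2$. If $\kappa>2$, then $1/2-2b<0$, and by (20) it is at most
$$C\rho\sqrt\eta\,e^{-2\lambda_1t}\le C\rho\mu^{1/2-2b}\nu_k^2\le C\Lambda^2\nu_k^2 .$$
In both cases (10) gives $\Delta=O(\Lambda^2)$. □

Since $\Lambda^2=\mu^{2\beta-1+1/\kappa}$, Lemma 4.1 and Proposition 5.1 prove all the upper bounds in Theorem 3.3.

## VI. The Examples

### A. A Sign Process with Prescribed Memory

Superposing independent processes with widely different time scales is a standard way to construct examples in mixing theory; see [9]. We use the following version.

Choose integers $L_j\ge1$ and amplitudes $\delta_j\ge0$ with $\sum_j\delta_j\le1$. Independently for each $j$, cut $\mathbb Z$ into consecutive *runs* of length $L_j$, with a uniformly random phase. Give the runs independent fair signs, and let $s_k^{(j)}$ be the sign at time $k$. Put
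$$g_k=\sum_j\delta_js_k^{(j)}.$$
Given all these variables, let $\zeta_k$ be independent signs with means $g_k$. Let $\xi_k$ be i.i.d. uniform on $\{-1,1\}^d$, independent of everything else. The regressor $\varphi_k$ will be a fixed function of $(\zeta_k,\xi_k)$ that is odd in $\xi_k$. With independent standard Gaussian noises in the original coordinates, this gives a regular model.

To check P2, condition on the phases, the noises, and all $s_i^{(j)},\zeta_i,\xi_i$ with $i\le k$. If $L_j\le m$, then time $k+m$ lies in a new run, so $s_{k+m}^{(j)}$ has conditional mean zero. The conditional law of $(\zeta_{k+m},\xi_{k+m})$ is therefore within total variation distance
$$\phi_0(m)=\sum_{j:\,L_j>m}\delta_j \tag{25}$$
of its unconditional law. Thus P2 holds with $\phi_0$.

### B. The Case $\kappa>1$

Choose an orthonormal eigenbasis of $A$ such that $Ae_1=\lambda_1e_1$ and the projection of $u_0$ on the $\lambda$-eigenspace is $c_0e_q$, with $c_0\ne0$. Obtain $\xi_k'$ from $\xi_k$ by replacing its $q$th entry with $\zeta_k\xi_{k,1}$, and set $\varphi_k=A^{1/2}\xi_k'$. Then $EH_k=A$ and
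$$E[\Xi_k\mid\{\zeta_i\}]=\zeta_kJ,\qquad J=\sqrt{\lambda_1\lambda}\,(e_1e_q^\tau+e_qe_1^\tau).$$

Let $k=\lceil\ell/(2\lambda\mu)\rceil$ and $\gamma\le\mu$. At this time $\nu_k^2\asymp\mu$ and $e^{-2\lambda_1t}\asymp\mu^{1/\kappa}$. By (22),
$$E[e_1^\tau Y_k\mid\{\zeta_i\}]=\sum_{i<k}h_i\zeta_i,\qquad h_i=-\mu(1-\mu\lambda_1)^{k-1-i}e_1^\tau\bar B_iJ\bar u_i .$$

As $\mu i\to\infty$, we have $\bar B_i\to\omega I$ and $(1-\mu\lambda)^{-i}\bar u_i\to c_0e_q$, uniformly in small $\mu$. Choose a sufficiently large constant $t_0$. On the window of $2n$ indices beginning at $\lceil t_0/\mu\rceil$, the $h_i$ then have a common sign and satisfy
$$|h_i|\ge c\mu e^{-\lambda_1t}. \tag{26}$$
This window lies in $[0,k)$ for small $\mu$.

*Independent regressors.* Take all $\delta_j=0$. The regressors are then i.i.d. and have exponent $1/2$. By (26),
$$E\|Y_k\|^2\ge\sum_i h_i^2\ge c\mu^{1+1/\kappa}.$$
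For $\kappa>2$, (23) gives $\Delta\ge c\mu^{1/\kappa}$. This completes part 2 of Theorem 3.3.

*Dependent regressors.* Let $0<\beta<\min\{1/2,2b\}$, and let $\mathcal J$ be an infinite set of positive integers. Take
$$L_j=2^j,\qquad \delta_j=c_12^{-\beta j},\qquad j\in\mathcal J,$$
with $c_1>0$ small. By (25), $\phi_0(m)=O(m^{-\beta})$, so the regressors have exponent $\beta$.

Suppose that $n/2<L_j\le n$ for some $j\in\mathcal J$. Whatever the phase, the window contains a complete run of level $j$. Condition on the phase and signs of that level. Jensen's inequality and the independence of these signs give
$$E\|Y_k\|^2\ge\delta_j^2\,E\sum_{\rm runs}\Big(\sum_{i\in{\rm run}\cap[0,k)}h_i\Big)^2\ge c\mu^{2\beta+1/\kappa}.$$
By (23), for small $\mu$,
$$\frac{\operatorname{tr}\Pi_k^0-\operatorname{tr}\Pi_k}{\operatorname{tr}\Pi_k}\ge c\mu^{2\beta-1+1/\kappa}. \tag{27}$$
The leading term in (23) is positive semidefinite, so (27) also holds in the original KF coordinates. Taking $\mathcal J$ to be all positive integers completes part 1 of Theorem 3.3.

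*Necessity in Theorem 3.2 for $\kappa>1$.* Suppose that $m^b\phi(m)\not\to0$. By monotonicity, $\phi(2^j)\ge c2^{-bj}$ on an infinite set $\mathcal J$. Use this set with $\beta=b$.

Let $j$ be its first member with $2^j>m$. If $c_1$ is small enough, then for every $m$,
$$\phi_0(m)\le Cc_12^{-bj}\le\phi(2^j)\le\phi(m).$$
The model thus satisfies P2 with the prescribed $\phi$. By (27), $\Delta\ge c$ along $\mu=2^{-j}$, $j\in\mathcal J$. □

*Proof of Theorem 3.1, part 3:* Choose $\beta\in(0,1/2)$ for which $m^\beta\phi(m)$ is unbounded. Since $d\ge2$, we can choose $S$ and $x$ with $\kappa=1/(1-2\beta)$. For KF this is possible because $QS$ can be given any positive spectrum. Then $b=\beta$, and the preceding construction applies. □

*Remark 6.1:* Having $\kappa>1$ requires a special direction of $x$. For individual coordinates of the LMS error, the effect also occurs for generic $x$. Suppose that $x$ has a nonzero projection $c_0e_1$ on the slowest eigenspace. Let $\lambda_d$ be the largest eigenvalue, and take $\beta>0$ with $2\beta<1-\lambda_1/\lambda_d$.

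Use the dependent construction with all levels, $q=d$, and $k=\lceil\ell/(2\lambda_d\mu)\rceil$. The coefficients of $e_d^\tau Y_k$ have a common sign and satisfy (26) on the last $2n$ indices. Hence $E(e_d^\tau Y_k)^2\ge c\mu^{2\beta+\lambda_1/\lambda_d}$. Lemma 5.3 and Theorem 4.1 give the same lower bound for $e_d^\tau\Pi_k^0e_d$, whereas $e_d^\tau\Pi_ke_d=O(\mu)$. Their ratio tends to infinity.

### C. The Case $\kappa=1$

Suppose that $\phi(m)\log m\not\to0$. Choose integers with
$$L_1\ge3,\qquad L_{j+1}\ge e^{L_j},\qquad \phi(L_j)\ge c/\log L_j .$$
Put $\delta_j=c_1/\log L_j$, so that $\delta_{j+1}\le\delta_j/2$. For small $c_1$, (25) gives $\phi_0(m)\le\min\{\phi(m),C/\log(m+1)\}$. Set
$$\varphi_k=(1+\zeta_k)^{1/2}A^{1/2}\xi_k .$$
Then $EH_k=A$ and $E[\Xi_k\mid\{g_i\}]=g_kA$. By Lemma 4.1, $\rho=C/\ell$ is an averaging rate, so Lemma 5.2 applies.

Let $j\to\infty$, with
$$\mu=L_j^{-1/2},\qquad k=\lfloor\ell/(4\lambda_1\mu)\rfloor,\qquad s=s_0^{(j)}.$$
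Then $\delta_j=c_1/(2\ell)$, $\delta_j\lambda_1t\to c_1/8$, and $e^{-\lambda_1t}\asymp\mu^{1/4}$. Define $\Xi_i'=\Xi_i-s\delta_jA$, and split it as
$$\Xi_i'=(\Xi_i-g_iA)+\sum_{l<j}\delta_ls_i^{(l)}A+\delta_j(s_i^{(j)}-s)A+\sum_{l>j}\delta_ls_i^{(l)}A .$$
Sum over any block in $[0,k)$ and multiply by $\mu$. The four terms have the following $L_6$ bounds.

- The first is $O(\sqrt\mu)$, by conditional independence.
- The second is $O(\sqrt{\mu\ell})$, by Khintchine's inequality, since its runs have length at most $\log L_j=2\ell$.
- The third is $O((\mu\ell)^{1/6})$, since it vanishes outside an event of probability at most $k/L_j$.
- The fourth is $O(\mu^2)$.

Put $u_i^s=[I-\mu(1+\omega s\delta_j)A]^iu_0$. For $i\le k$ we have $\|u_i^s\|\le Ce^{-\lambda_1\mu i}$. By (15),
$$u_k-u_k^s=-\mu\sum_{i<k}U(k,i+1)\big[B_i\Xi_i'+s\delta_j(B_i-\omega I)A+O(\mu)\big]u_i^s .$$
Lemma 4.2, (17) and (18) now give
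$$\|u_k-u_k^s\|_2\le Ce^{-\lambda_1t}\big[\ell(\mu\ell)^{1/6}+\delta_j(1+\rho\ell)+\mu\ell\big]=o(e^{-\lambda_1t}).$$

Let $u^*\ne0$ be the projection of $u_0$ on the $\lambda_1$-eigenspace. For $\gamma\le\mu$, the noise terms have $L_2$ norm $O(\sqrt\mu)=o(e^{-\lambda_1t})$. Thus, with errors measured in $L_2$,
$$e^{\lambda_1t}\tilde\theta_k=e^{-\omega sc_1/8}\,\bar T_ku^*+o(1),\qquad e^{\lambda_1t}\bar\theta_k=\bar T_ku^*+o(1).$$
Since $s$ is a fair sign,
$$\operatorname{tr}\Pi_k^0/\operatorname{tr}\Pi_k\to\cosh(\omega c_1/4)>1 .$$
So (2) fails, and the proof of Theorem 3.2 is complete. □

## VII. Conclusions

Under the assumptions of [1], with nondegenerate noise and $\gamma^2\le\mu$, the absolute bound (3) can be upgraded to the relative bound (2) for RLS, but not for LMS or KF. For those two algorithms we have found the exact mixing threshold, both for each constant covariance and initial error and for the whole class of models in dimension at least two. Mixing of the whole future removes the threshold. Even for independent regressors, however, the relative error can be of order $\mu^{1/\kappa}$ when $\kappa>2$.

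We have not determined the exact order of $\Delta$ outside the ranges of Theorem 3.3, and we have not treated unbounded regressors.

## Appendix A: Proofs for Section IV

### Proof of Lemma 4.1

The first part is a nonstationary form of the dyadic martingale argument of Peligrad, Utev and Wu [10]. The last part adapts the variance doubling argument for $\phi$-mixing sequences, which goes back to Ibragimov [11].

Let $X_i$ be one entry of $\Xi_i$, with $|X_i|\le M$. Write $E_k=E[\,\cdot\,|\mathcal F_k]$, and put
$$\Gamma(l)=\sup_k\max_{l'\le l}\Big\|E_k\sum_{i=k+1}^{k+l'}X_i\Big\|_\infty .$$
Shift the time origin so that the sum of interest runs over $1\le i\le l$, and take $r$ with $l\le2^r<2l$. With $\pi_j(i)=2^j\lfloor(i-1)/2^j\rfloor$,
$$X_i=(X_i-E_{i-1}X_i)+\sum_{j=0}^{r-1}\big(E_{\pi_j(i)}-E_{\pi_{j+1}(i)}\big)X_i+E_0X_i .$$

At level $j$, group the indices by the value $a$ of $\pi_{j+1}(i)$. The group sum is $(E_{a+2^j}-E_a)\sum X_i$, where $a+2^j<i\le\min\{a+2^{j+1},l\}$. These group sums are martingale differences bounded by $2\Gamma(2^j)$, and there are at most $2^{r-j}$ of them. Azuma's inequality gives
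$$\Big\|\sum_{i=1}^lX_i\Big\|_p\le C\sqrt{pl}\,\Big(M+\sum_{j=0}^r2^{-j/2}\Gamma(2^j)\Big), \tag{A.1}$$
with an absolute constant $C$.

Under P2, $\Gamma(l)\le2M\sum_{m\le l}\phi(m)$. Interchanging sums and using monotonicity bounds (A.1) by
$$C\sqrt{pl}\,\Big(1+\sum_{m\le l}\frac{\phi(m)}{\sqrt m}\Big).$$
This proves the assertions under P2.

Now assume P2⁺, and put
$$V(l)^2=\sup_k\max_{l'\le l}\Big\|E_k\Big(\sum_{i=k+1}^{k+l'}X_i\Big)^2\Big\|_\infty .$$
Consider a sum of at most $l$ terms beginning at $k+m$. Let $\pi$ be its law, and let $\pi'$ be its law given an event of $\mathcal F_k$. Both have second moment at most $V(l)^2$. Moreover, $\pi$ is centered and $|\pi'-\pi|(\mathbb R)\le2\phi(m)$. By the Schwarz inequality, the mean of $\pi'$ has modulus at most $2\sqrt{\phi(m)}\,V(l)$. Hence
$$\Gamma(l)\le Mm+2\sqrt{\phi(m)}\,V(l).$$

Splitting a sum into two parts gives $V(2l)^2\le2V(l)^2+2V(l)\Gamma(l)$. Therefore
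$$V(2l)\le\big(2+4\sqrt{\phi(m)}\big)^{1/2}V(l)+Mm .$$
Given $\beta<1/2$, fix $m$ so large that the coefficient of $V(l)$ is at most $2^{1-\beta}$. Then $\Gamma(l)\le V(l)=O(l^{1-\beta})$, and (A.1) gives exponent $\beta$. □

### Proof of Theorem 4.1

*The gains.* The increment $G_{k+1}-G_k$ equals $\mu P_{k+1}(I-H_{k+1}P_k)$ for RLS, and $\mu(Q-G_{k+1}H_{k+1}P_k)$ for KF. By (7), $G_k$ is slow of size one, and likewise $\bar G_k$. The transition matrices are slow in either time argument, with the exponential sizes given by (7).

For RLS,
$$P_k^{-1}-\bar P_k^{-1}=\mu\sum_{i\le k}(1-\mu)^{k-i}\Xi_i .$$
Lemma 4.2, summed over blocks, bounds this by $C\rho$ in each $L_p$. Multiplication by $P_k$ and $\bar P_k$ gives the same bound for $P_k-\bar P_k$.

For KF, expand $G_k-\bar G_k=G_k(\bar G_k^{-1}-G_k^{-1})\bar G_k$ and iterate, as in [1, Lemma 5.5]. This gives
$$P_k-\bar P_k=-\mu\sum_{i\le k}\Phi(k+1,i+1)G_i\Xi_i\bar G_i\bar\Psi(k+1,i+1)^\tau .$$
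Lemma 4.2 again gives the bound $C\rho$. In both cases, (7) yields $\|G_k-R_k\|_p\le C\rho$.

*The transition matrices.* We have
$$\Phi(k,i)-\Psi(k,i)=-\mu\sum_{j=i}^{k-1}\Phi(k,j+1)\big[G_j\Xi_j+(G_j-R_j)S_j\big]\Psi(j,i).$$
Each block contributes at most $C\rho e^{-\alpha\mu(k-i)}$ in $L_p$. There are at most $1+\mu(k-i)$ blocks, and this factor is absorbed by halving $\alpha$.

*The noise terms.* For $a\le i\le a+n$, we have $\|\Phi(i,a)^{-1}\|_p\le C$. For LMS this follows from boundedness of the regressors. For RLS it follows from (8), since $P_k^{-1}$ is bounded. For KF, (9) gives $\|\Phi(i,a)^{-1}\|\le C\|T_a\|$. Since $\Psi(i,a)^{-1}$ is also bounded,
$$\|\Phi(i,a)^{-1}-\Psi(i,a)^{-1}\|_p\le C\rho .$$

For each block of $[0,k)$, put
$$M_a=\sum_{i=a}^{a'-1}\Phi(i+1,a)^{-1}m_i,\qquad \bar M_a=\sum_{i=a}^{a'-1}\Psi(i+1,a)^{-1}\bar m_i .$$
The matrix $\Phi(i+1,a)$ is $\mathcal F_i$-measurable, so both are martingale sums. Fix $2<p_1<p_0$. The inequalities of Hölder and Burkholder give
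$$\|\bar M_a\|_{p_1}\le C\sqrt n\,(\mu+\gamma)\le C\sqrt\eta,\qquad \|M_a-\bar M_a\|_{p_1}\le C\rho\sqrt\eta .$$
Finally,
$$N_k-\bar N_k=\sum_{\rm blocks}\Big\{\Phi(k,a)(M_a-\bar M_a)+[\Phi(k,a)-\Psi(k,a)]\bar M_a\Big\}.$$
By Hölder's inequality, each summand has $L_2$ norm at most $C\rho\sqrt\eta\,e^{-\alpha\mu(k-a)}$. Summation completes the proof. □

## Appendix B: Proof of Lemma 5.3

Take $\rho=\mu^{\beta'}$, and put $u_i^\circ=u_i-\bar u_i$ and $B_i^\circ=B_i-\bar B_i$. By (15),
$$u_k-\bar u_k-Y_k=-\mu\sum_{i<k}D^{k-1-i}\big[B_i^\circ\Xi_iu_i+\bar B_i\Xi_iu_i^\circ+O(\mu)u_i\big].$$
By (18), the last term contributes $O(\mu\ell e^{-\lambda_1t})$ in $L_2$, which is within the required bound.

Fix a block $[a,a')$, and put $M=\ell e^{-\lambda_1\mu a}$. For $i$ in the block, define a random linear map on matrices by
$$f_i(X)=D^{a'-1-i}\big(B_i^\circ Xu_i+\bar B_iXu_i^\circ\big).$$
We first show that, for $a\le i\le j<a'$,
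$$\|f_i\|_4\le CM\rho,\qquad \|f_j-f_i\|_4\le CM\mu(j-i)^{1-\beta'}. \tag{B.1}$$

The first bound follows from (17)–(19). For the second, write
$$u_j^\circ-u_i^\circ=-\mu\sum_{l=i}^{j-1}\big[Au_l^\circ+B_l\Xi_lu_l+O(\mu)u_l\big].$$
Apply Lemma 4.2 on $[i,j)$ to the middle term. For the other terms, use $(j-i)\rho\le C(j-i)^{1-\beta'}$. This gives
$$\|u_j^\circ-u_i^\circ\|_p\le CM\mu(j-i)^{1-\beta'}.$$
The same argument applied to (16) gives $\|B_j^\circ-B_i^\circ\|_p\le C\mu(j-i)^{1-\beta'}$ for KF. For LMS, $B^\circ_i=0$. All other factors in $f_i$ are slow, so (B.1) follows from Hölder's inequality.

We now use the subdivision argument of Young [12]. Put
$$F(i,j)=\mu\sum_{l=i}^{j-1}(f_l-f_i)(\Xi_l).$$
For $i<m<j$,
$$F(i,j)=F(i,m)+F(m,j)+(f_m-f_i)\Big(\mu\sum_{l=m}^{j-1}\Xi_l\Big).$$
Let $F_r^*$ be the largest value of $\|F(i,j)\|_2$ over subintervals of the block of length at most $2^r$. Then $F_0^*=0$, and (B.1) gives
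$$F_r^*\le2F_{r-1}^*+CM\mu^22^{r(2-2\beta')}.$$
Since $2-2\beta'>1$, it follows that $F_r^*\le CM\mu^22^{r(2-2\beta')}$. Hence $\|F(a,a')\|_2\le CM\mu^{2\beta'}$.

Also, $\|f_a(\mu\sum_{i=a}^{a'-1}\Xi_i)\|_2\le CM\rho^2$. Together these give
$$\Big\|\mu\sum_{i=a}^{a'-1}f_i(\Xi_i)\Big\|_2\le CM\mu^{2\beta'} .$$
After multiplication by $D^{k-a'}$, the block contributes at most $C\mu^{2\beta'}\ell e^{-\lambda_1t}$. There are $O(\ell)$ blocks, and the lemma follows. □
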